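# Induction by Reflection with Distinct Variables: A Short Proof of Conservativeness

Claude

*Autonomous unpublished manuscript*

First-order theorem provers take finitely many axioms as input, whereas induction is an infinite scheme. Schoisswohl and Kovács replace the scheme by one axiom about a reflective satisfaction relation. Their main theorem states that the resulting finite theory is a conservative extension of Peano Arithmetic.

We give a short proof of this theorem, with the reflective variables required to be distinct. The proof compares two families of sets and needs one structural induction. It covers induction with parameters and applies to arbitrary inductive datatypes. Distinctness of the variables belongs to the original description of the theory but is missing from its printed axioms. We show that the printed axioms alone have only arithmetical consequences that follow from Peano Arithmetic, but do not entail all of it.

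## 1 Introduction

Induction can be built into the calculus of a theorem prover, as has been done for saturation [8] and for SMT solving [9]. Schoisswohl and Kovács [11] build it into the input instead; see also [10, 12]. Drawing on axiomatic theories of truth [3], they add sorts for variables, terms, formulas and environments, axiomatise satisfaction, and state induction once for all objects of the formula sort. For arithmetic this gives a finite theory $\ddot{\mathbf Q}$. Their main result [11, Theorem 3] is that $\ddot{\mathbf Q}$ is a conservative extension of Peano Arithmetic $\mathbf{PA}$.

The statement needs one correction. In [11, Section 3.1] the symbols $\mathsf v_0$ and $\mathsf{next}$ are described as constructors of an infinite set of variables, but no axiom says so. We write $\mathbf V$ for the two usual constructor axioms and prove the theorem for $\ddot{\mathbf Q}\cup\mathbf V$. Some such addition is unavoidable, since the theorem is false for the printed axioms alone.

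The original proof defines a Gödel encoding and rests on two results about it. One is a truth predicate theorem. Its proof in [12] strengthens the claim to a class of environment stacks and treats atomic formulas by passing to a second interpretation. The other is a substitution law for codes, which calls for a further induction on formulas. Each direction of the main theorem then rewrites the induction axiom using both results.

Our proof needs neither result. Each object of the formula sort *names* a set of numbers, and the reflective axiom is induction for named sets. It is enough to observe two inclusions:

1. In the intended models, every named set is definable with parameters. This is immediate.
2. In every model with infinitely many variables, every set definable without parameters is named. This is one structural induction.

An intersection of inductive sets is inductive, and this closes the gap between the two kinds of definability.

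The ingredients are classical. Finite axiomatisation through Tarski's satisfaction clauses goes back to Kleene [5] and to Craig and Vaught [1]. Pakhomov and Visser [7, Theorem 3.1] give a short modern proof of their result, which concerns a different extension and uses arithmetised syntax inside a weak set theory. Truth theories with a separate syntax are studied in [6]. Our intended model is that of [11], and the overall plan resembles the usual proof that $\mathbf{ACA}_0$ is conservative over $\mathbf{PA}$ [13, Section IX.1]. The intersection step is the standard removal of induction parameters [4, Exercise 8.3], [2, Lemma 2.8]. No result of these works is assumed below.

This paper contributes:

- a direct proof that $\ddot{\mathbf Q}\cup\mathbf V$ is a conservative extension of $\mathbf{PA}$ (Sections 3.3, 3.4 and 4.1);
- by the same argument, and again with $\mathbf V$, the version for arbitrary datatypes, which [11] describes without proof (Section 4.2);
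- a model of the printed theory $\ddot{\mathbf Q}$ in which $\mathbf{PA}$ fails (Section 5, which the proof does not use).

## 2 Preliminaries

We work in multi-sorted first-order logic with equality $\approx$ and nonempty domains. The primitives are $\bot,\neg,\vee,\forall$. For a signature $\Sigma$, we write $\mathbf{Var}_\sigma=\{\mathsf x^\sigma_0,\mathsf x^\sigma_1,\dots\}$ and $\mathbf{Term}_\sigma$ for the variables and terms of sort $\sigma$, and $\mathbf{Form}$ for the formulas. Sort indices are dropped where possible.

A structure $\mathscr M$ has a domain $M_\sigma$ for each sort. For an assignment $\alpha$, we write $t^\alpha$ for the value of $t$ and $\mathscr M,\alpha\models\phi$ for satisfaction. The assignment $\alpha[x\mapsto a]$ sends $x$ to $a$ and otherwise agrees with $\alpha$. A set is *definable with parameters* if it has the form $\{a\mid\mathscr M\models\phi(a,\bar b)\}$ with $\phi\in\mathbf{Form}$. It is *definable without parameters* if the tuple $\bar b$ can be taken empty.

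An *expansion* of $\mathscr M$ interprets additional sorts and symbols and leaves the old ones unchanged. A theory in a larger signature is a *conservative extension* of a $\Sigma$-theory if the two entail exactly the same $\Sigma$-formulas.

Arithmetic has one sort $\mathsf{nat}$ and the symbols $0,\mathsf s,+,\cdot$. The finite theory $\mathbf Q$ says that $\mathsf s$ is injective and omits $0$, and gives the recursion equations for $+$ and $\cdot$. It makes no difference below whether one also requires every nonzero element to be a successor. The theory $\mathbf{PA}$ adds, for every formula $\phi(x,\bar y)$, the axiom

$$\forall\bar y.\big(\mathrm{Prem}_\phi(\bar y)\to\forall x.\phi(x,\bar y)\big),\tag{$\mathbf I_{\mathsf{nat}}$}$$

where

$$\mathrm{Prem}_\phi(\bar y):=\phi(0,\bar y)\wedge\forall x.\big(\phi(x,\bar y)\to\phi(\mathsf sx,\bar y)\big).$$

Call a set *inductive* if it contains $0$ and is closed under $\mathsf s$. The scheme says that every inductive set definable with parameters is the whole domain.

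## 3 Reflective extension

We first recall the construction of [11] for an arbitrary signature $\Sigma$, and then prove the two inclusions.

### 3.1 Signature

**Definition 1** (Reflective signature). *The signature $\dot\Sigma$ adds to $\Sigma$ the sorts $\mathsf{form}$ and $\mathsf{env}$, sorts $\mathsf{var}_\sigma$ and $\mathsf{term}_\sigma$ for each sort $\sigma$ of $\Sigma$, and the following symbols.*

- **Variables:** $\mathsf v_0^\sigma:\mathsf{var}_\sigma$ and $\mathsf{next}_\sigma:\mathsf{var}_\sigma\to\mathsf{var}_\sigma$.
- **Terms:** $\mathsf{inj}_\sigma:\mathsf{var}_\sigma\to\mathsf{term}_\sigma$, and $\dot f:\mathsf{term}_{\sigma_1}\times\dots\times\mathsf{term}_{\sigma_n}\to\mathsf{term}_\sigma$ for each $f:\sigma_1\times\dots\times\sigma_n\to\sigma$ in $\Sigma$.
- **Atoms:** $\dot\approx_\sigma:\mathsf{term}_\sigma^2\to\mathsf{form}$, and $\dot P:\mathsf{term}_{\sigma_1}\times\dots\times\mathsf{term}_{\sigma_n}\to\mathsf{form}$ for each predicate $P$ on $\sigma_1\times\dots\times\sigma_n$ in $\Sigma$.
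- **Formulas:** $\dot\bot:\mathsf{form}$, $\ \dot\neg:\mathsf{form}\to\mathsf{form}$, $\ \dot\vee:\mathsf{form}^2\to\mathsf{form}$ and $\dot\forall_\sigma:\mathsf{var}_\sigma\times\mathsf{form}\to\mathsf{form}$.
- **Environments:** $\mathsf{empty}:\mathsf{env}$ and $\mathsf{push}_\sigma:\mathsf{env}\times\mathsf{var}_\sigma\times\sigma\to\mathsf{env}$.
- **Semantics:** $\mathsf{eval}^v_\sigma:\mathsf{env}\times\mathsf{var}_\sigma\to\sigma$, $\ \mathsf{eval}_\sigma:\mathsf{env}\times\mathsf{term}_\sigma\to\sigma$, and a predicate $\dot\models$ on $\mathsf{env}\times\mathsf{form}$.

We abbreviate $\mathsf{push}_\sigma(\mathsf{empty},\mathsf v^\sigma_0,x)\mathrel{\dot\models}p$ by $\mathbf{True}[p,x]$.

**Definition 2** (Named set). *In a $\dot\Sigma$-structure, an element $p$ of sort $\mathsf{form}$ names, for each sort $\sigma$ of $\Sigma$, the set of all $a$ of sort $\sigma$ that satisfy $\mathbf{True}[p,a]$.*

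### 3.2 Axiomatisation

Let $\mathbf R$ consist of the universal closures of the following formulas, for all sorts and symbols of $\Sigma$. These are the axioms of [11, Section 3.2].

$$
\begin{aligned}
&\mathsf{eval}^v_\sigma(\mathsf{push}_\sigma(e,v,x),v)\approx x &&\text{(A1)}\\
&v\not\approx w\to\mathsf{eval}^v_\sigma(\mathsf{push}_\sigma(e,w,x),v)\approx\mathsf{eval}^v_\sigma(e,v)&&\text{(A2)}\\
&\mathsf{eval}^v_\sigma(\mathsf{push}_\tau(e,w,x),v)\approx\mathsf{eval}^v_\sigma(e,v)\quad\text{for }\sigma\ne\tau&&\text{(A3)}\\[4pt]
&\mathsf{eval}(e,\mathsf{inj}(v))\approx\mathsf{eval}^v(e,v)&&\text{(A4)}\\
&\mathsf{eval}(e,\dot f(r_1,\dots,r_n))\approx f(\mathsf{eval}(e,r_1),\dots,\mathsf{eval}(e,r_n))&&\text{(A5)}\\[4pt]
&(e\mathrel{\dot\models}r_1\mathrel{\dot\approx}r_2)\leftrightarrow\mathsf{eval}(e,r_1)\approx\mathsf{eval}(e,r_2)&&\text{(A6)}\\
&(e\mathrel{\dot\models}\dot P(r_1,\dots,r_n))\leftrightarrow P(\mathsf{eval}(e,r_1),\dots,\mathsf{eval}(e,r_n))&&\text{(A7)}\\
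&(e\mathrel{\dot\models}\dot\bot)\leftrightarrow\bot&&\text{(A8)}\\
&(e\mathrel{\dot\models}\dot\neg p)\leftrightarrow\neg(e\mathrel{\dot\models}p)&&\text{(A9)}\\
&(e\mathrel{\dot\models}p\mathbin{\dot\vee}q)\leftrightarrow(e\mathrel{\dot\models}p)\vee(e\mathrel{\dot\models}q)&&\text{(A10)}\\
&(e\mathrel{\dot\models}\dot\forall_\sigma(v,p))\leftrightarrow\forall x{:}\sigma.(\mathsf{push}_\sigma(e,v,x)\mathrel{\dot\models}p)&&\text{(A11)}
\end{aligned}
$$

Let $\mathbf V$ consist of the constructor axioms for each sort $\mathsf{var}_\sigma$:

$$\forall v.\ \mathsf{next}(v)\not\approx\mathsf v_0,\qquad\forall v,w.\ \big(\mathsf{next}(v)\approx\mathsf{next}(w)\to v\approx w\big).$$

They make $\mathsf v_0,\mathsf{next}(\mathsf v_0),\dots$ pairwise distinct. The only consequence we use is that each $\mathsf{var}_\sigma$ is infinite.

### 3.3 Consistency and Conservativeness

The first inclusion comes from giving each reflective symbol its intended meaning.

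**Lemma 1** (Named sets are definable). *Every $\Sigma$-structure $\mathscr M$ expands to a model of $\mathbf R\cup\mathbf V$ in which every named set is definable in $\mathscr M$ with parameters.*

*Proof.* Interpret $\mathsf{var}_\sigma$, $\mathsf{term}_\sigma$ and $\mathsf{form}$ by $\mathbf{Var}_\sigma$, $\mathbf{Term}_\sigma$ and $\mathbf{Form}$. Put $\mathsf v_0=\mathsf x_0$ and $\mathsf{next}(\mathsf x_i)=\mathsf x_{i+1}$, so that $\mathbf V$ holds. Let $\mathsf{inj}$ be the inclusion, and let each dotted function symbol build the corresponding expression. Interpret $\mathsf{env}$ by the set of all assignments and $\mathsf{empty}$ by any one of them, say $\alpha_0$. Put

$$\mathsf{push}(\alpha,x,a)=\alpha[x\mapsto a],\qquad\mathsf{eval}^v(\alpha,x)=\alpha(x),\qquad\mathsf{eval}(\alpha,t)=t^\alpha,$$

and let $\alpha\mathrel{\dot\models}\phi$ mean $\mathscr M,\alpha\models\phi$.

Then (A1)–(A3) are the definition of $\alpha[x\mapsto a]$, (A4)–(A5) are the definition of $t^\alpha$, and (A6)–(A11) are the definition of satisfaction. A formula $\phi$ names the set $\{a\mid\mathscr M,\alpha_0[\mathsf x_0\mapsto a]\models\phi\}$, which it defines with parameters taken from $\alpha_0$. $\square$

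### 3.4 Definable sets

The second inclusion concerns models whose environments and formulas may be arbitrary objects. We read an assignment off each environment.

**Lemma 2** (Definable sets are named). *Let a $\Sigma$-structure $\mathscr M$ be expanded to a model of $\mathbf R$ in which each $\mathsf{var}_\sigma$ is infinite. Then every subset of a domain $M_\sigma$ that is definable in $\mathscr M$ without parameters is named.*

*Proof.* As $\mathsf{var}_\sigma$ is infinite, we may identify $\mathsf x^\sigma_0,\mathsf x^\sigma_1,\dots$ with distinct elements of it, the first being $\mathsf v_0^\sigma$. Each environment $e$ then gives an assignment $\bar e(x):=\mathsf{eval}^v(e,x)$. By (A1)–(A3),

$$\overline{\mathsf{push}(e,x,a)}=\bar e[x\mapsto a].\tag{1}$$

Say that an element $r$ *represents* a term $t$, and an element $p$ *represents* a formula $\phi$, if for all environments $e$ we have, respectively,

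$$\mathsf{eval}(e,r)=t^{\bar e},\qquad\qquad e\mathrel{\dot\models}p\iff\mathscr M,\bar e\models\phi.$$

Every term and every formula has a representative, by structural induction:

- By (A4), $\mathsf{inj}(x)$ represents the variable $x$.
- If the $r_i$ represent the $t_i$, then by (A5)–(A7) the elements $\dot f(r_1,\dots,r_n)$, $\ r_1\mathrel{\dot\approx}r_2$ and $\dot P(r_1,\dots,r_n)$ represent $f(t_1,\dots,t_n)$, $\ t_1\approx t_2$ and $P(t_1,\dots,t_n)$.
- By (A8), $\dot\bot$ represents $\bot$. If $p,q$ represent $\phi,\psi$, then by (A9) and (A10) the elements $\dot\neg p$ and $p\mathbin{\dot\vee}q$ represent $\neg\phi$ and $\phi\vee\psi$.
- If $p$ represents $\phi$, then $\dot\forall(x,p)$ represents $\forall x.\phi$, because (A11) and (1) give

$$
\begin{aligned}
e\mathrel{\dot\models}\dot\forall(x,p)
&\iff\mathsf{push}(e,x,a)\mathrel{\dot\models}p\ \text{ for all }a\\
&\iff\mathscr M,\bar e[x\mapsto a]\models\phi\ \text{ for all }a\\
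&\iff\mathscr M,\bar e\models\forall x.\phi.
\end{aligned}
$$

Now let $X$ be defined by a formula $\phi$ with no free variable other than $\mathsf x_0$, and let $p$ represent $\phi$. For $e=\mathsf{push}(\mathsf{empty},\mathsf v_0,a)$ we have $\bar e(\mathsf x_0)=a$. Hence $\mathbf{True}[p,a]$ holds exactly when $a\in X$. $\square$

## 4 Induction by Reflection

We treat arithmetic first, and then carry the argument over to other datatypes.

### 4.1 Natural Numbers

The *reflective induction axiom* is

$$\forall p{:}\mathsf{form}.\Big(\mathbf{True}[p,0]\wedge\forall n.\big(\mathbf{True}[p,n]\to\mathbf{True}[p,\mathsf sn]\big)\to\forall n.\mathbf{True}[p,n]\Big).\tag{$\dot{\mathbf I}_{\mathsf{nat}}$}$$

It says that every named inductive set is the whole domain. The theory printed in [11] is $\ddot{\mathbf Q}=\mathbf Q\cup\mathbf R\cup\{\dot{\mathbf I}_{\mathsf{nat}}\}$.

**Theorem 1.** *$\ddot{\mathbf Q}\cup\mathbf V$ is a conservative extension of $\mathbf{PA}$. More precisely:*

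*(a) every model of $\mathbf{PA}$ expands to a model of $\ddot{\mathbf Q}\cup\mathbf V$;*

*(b) every model of $\ddot{\mathbf Q}$ in which $\mathsf{var}_{\mathsf{nat}}$ is infinite satisfies $\mathbf{PA}$.*

*Proof.* **(a)** Expand $\mathscr M\models\mathbf{PA}$ by Lemma 1. A named inductive set is definable with parameters, so it is the whole domain. Thus $\dot{\mathbf I}_{\mathsf{nat}}$ holds.

**(b)** Let $\mathscr M$ be the arithmetical part of the model; it satisfies $\mathbf Q$. Given a formula $\phi(x,\bar y)$, put $X_{\bar b}=\{a\mid\mathscr M\models\phi(a,\bar b)\}$. Let $X$ be the intersection of those $X_{\bar b}$ that are inductive, or the whole domain if there are none. Then $X$ is inductive, and it is defined without parameters by

$$\forall\bar y.\big(\mathrm{Prem}_\phi(\bar y)\to\phi(x,\bar y)\big).\tag{2}$$

By Lemma 2 it is named, so by $\dot{\mathbf I}_{\mathsf{nat}}$ it is the whole domain. Hence every inductive $X_{\bar b}$ is the whole domain. This is the induction axiom for $\phi$.

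By (a), every arithmetical consequence of $\ddot{\mathbf Q}\cup\mathbf V$ holds in every model of $\mathbf{PA}$. By (b), and because $\mathbf V$ makes $\mathsf{var}_{\mathsf{nat}}$ infinite, every consequence of $\mathbf{PA}$ follows from $\ddot{\mathbf Q}\cup\mathbf V$. $\square$

In particular, every arithmetical consequence of $\ddot{\mathbf Q}$ alone follows from $\mathbf{PA}$. This half of [11, Theorem 3] holds exactly as printed.

### 4.2 Arbitrary datatypes

A *datatype* is a sort $\tau$ together with finitely many function symbols of result sort $\tau$, its constructors. For a formula $\phi(x,\bar y)$ with $x$ of sort $\tau$, the induction premise becomes

$$\mathrm{Prem}_\phi(\bar y):=\bigwedge_c\forall z_1,\dots,z_n.\Big(\bigwedge_{i:\ z_i\text{ has sort }\tau}\phi(z_i,\bar y)\ \to\ \phi(c(z_1,\dots,z_n),\bar y)\Big),$$

where $c$ ranges over the constructors and the $z_i$ are fresh variables of the argument sorts of $c$. The scheme $\mathbf I_\tau$ consists of the sentences $\forall\bar y.(\mathrm{Prem}_\phi(\bar y)\to\forall x.\phi(x,\bar y))$ for all $\Sigma$-formulas $\phi$. The reflective axiom $\dot{\mathbf I}_\tau$ is the one sentence of this shape in which $\phi$ is $\mathbf{True}[p,x]$ and $\bar y$ is $p$.

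**Theorem 2.** *Let $\mathscr T$ be a $\Sigma$-theory and $\mathscr D$ a set of datatypes in $\Sigma$. Then $\mathscr T\cup\mathbf R\cup\mathbf V\cup\{\dot{\mathbf I}_\tau\mid\tau\in\mathscr D\}$ is a conservative extension of $\mathscr T\cup\bigcup_{\tau\in\mathscr D}\mathbf I_\tau$.*

*Proof.* Call $X\subseteq M_\tau$ inductive if every constructor takes its value in $X$ whenever its arguments of sort $\tau$ lie in $X$. Then $\mathbf I_\tau$ says that every inductive set definable with parameters equals $M_\tau$, and $\dot{\mathbf I}_\tau$ says the same of named inductive sets. So Lemma 1 expands every model of the second theory to a model of the first.

Conversely, take a model of the first theory and a $\Sigma$-formula $\phi(x,\bar y)$. Formula (2) defines the intersection of the inductive sets $X_{\bar b}$, which is again inductive. It is named by Lemma 2, and so equals $M_\tau$ by $\dot{\mathbf I}_\tau$. Hence the model satisfies $\mathbf I_\tau$. $\square$

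The disjointness and injectivity axioms for the constructors in $\mathscr D$, added in [11, Section 4.2], are $\Sigma$-sentences and may be included in $\mathscr T$.

## 5 A model with one variable

We now show that $\mathbf V$ cannot simply be dropped from Theorem 1. We use a familiar model of weak arithmetic; see [4, Chapter 2].

**Theorem 3.** *The theory $\ddot{\mathbf Q}$, without $\mathbf V$, does not entail the $\mathbf{PA}$-theorem*

$$\forall x.\exists y.\big(x\approx y+y\ \vee\ x\approx\mathsf s(y+y)\big).$$

*Proof.* Let $M$ consist of $0$ and the polynomials in $\mathbb Z[Z]$ with positive leading coefficient. Give it the usual sum and product, and put $\mathsf s(a)=a+1$. This structure satisfies $\mathbf Q$, and every nonzero element is a successor. The displayed sentence fails at $x=Z$.

Expand the structure as in Lemma 1, but admit only the variable $\mathsf x_0$ and the terms and formulas in which no other variable occurs, free or bound. Let $\mathsf{next}$ be the identity. The verification of $\mathbf R$ used neither $\mathsf{next}$ nor the number of variables, so $\mathbf R$ still holds.

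Every named set is now finite or cofinite. Indeed, an equation in $\mathsf x_0$ defines the set of roots in $M$ of a polynomial with integer coefficients. This set is finite or all of $M$, because $\mathbb Z[Z]$ is an integral domain. The formulas $\bot$ and $\forall\mathsf x_0.\phi$ are closed, so they define $\emptyset$ or $M$. Finally, $\neg$ and $\vee$ preserve being finite or cofinite.

A named inductive set $X$ contains $\mathbb N$ and is therefore cofinite. If it omitted some $a\in M$, then $a$ would be nonconstant, and $X$ would omit the infinitely many elements $a,a-1,a-2,\dots$ of $M$. Hence $X=M$. So $\dot{\mathbf I}_{\mathsf{nat}}$ holds, and the expansion is a model of $\ddot{\mathbf Q}$. $\square$

## 6 Conclusion

With distinct reflective variables, the reflective induction axiom has the same consequences in the base language as the full induction scheme, both for arithmetic and for arbitrary datatypes. One direction follows from the definition of the intended model. The other takes one structural induction and one intersection. The value of the induction variable stays in the environment throughout, which is why no law for substitution into codes is needed.

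The printed axioms, which allow the variables to coincide, remain sound for $\mathbf{PA}$ but miss some of its theorems. Two further axioms per sort remove this defect. We have not measured their effect on proof search.
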